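# A Short Proof of Validity and Admissibility for the Connected Components Variance Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Klosin and Roth (2026) extend Neyman's variance estimator to general designs using the connected components of a graph that records which potential outcomes cannot be observed together. They show that their estimator is conservative, with an explicit bias, and that it is admissible among quadratic-form estimators because it minimizes a positive definite linear objective. We give a simpler proof of this theorem under the same hypotheses. One expectation yields both the design-based and the super-population bias formulas. Admissibility follows by adding up one inequality over the edges of the graph, which shows that the diagonal matrix of degrees can serve as the objective. A separate short argument extends admissibility to all variance estimators, quadratic or not, and determines exactly when it holds.

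## 1 Introduction

When treatment is assigned by a known random mechanism, a researcher can hold the potential outcomes fixed and let the mechanism supply all the uncertainty. The price is that the variance of a treatment effect estimator involves products of outcomes that are never seen together, so standard errors must rest on an upper bound. Neyman (1923) gave the standard bound for completely randomized experiments. With spillovers or spatial treatments many more products are unobservable, and the choice of bound is less clear.

Klosin and Roth (2026, henceforth KR) link two potential outcomes whenever they cannot be observed together, and build a variance estimator from the connected components (CC) of the resulting graph. Their main theorem is stated in three parts, as their Propositions 3.1–3.3:

1. The bias of the CC estimator is proportional to the variance of treatment effect sums across components.
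2. An analogous formula holds when outcomes are random and the component sums are uncorrelated.
3. Among conservative quadratic-form estimators, the CC estimator minimizes a linear objective with a positive definite weight matrix $\Sigma$. It is therefore admissible.

The third part is the most involved. KR form $\Sigma$ by adding $\alpha$ times the adjacency matrix to the projection onto the null space of the CC slack matrix. To prove that $\Sigma$ is positive definite for small $\alpha$, they split the space into the range and null space of the slack matrix, show that the adjacency matrix is positive definite on the range, and bound the smallest eigenvalue of a Schur complement.

We show that none of these steps is needed. Every conservative quadratic-form estimator has a slack matrix $T$ with $T_{kk}+T_{\ell\ell}\ge2$ on each edge $\{k,\ell\}$. The CC slack matrix has ones on its diagonal, so it attains equality on all edges at once. Summing over edges shows that it minimizes $\sum_k d_kT_{kk}$, where $d_k$ is the degree of $k$. We can thus take $\Sigma=\operatorname{diag}(d_1,\dots,d_K)$, which is visibly positive definite.

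KR's proofs of the first two parts are already short. We replace them with a single calculation, by writing the CC estimator as the squared point estimate minus a sum of cross-component products.

Section 3 states the theorem, and Appendices A.1 and A.2 complete its proof without appeal to any outside result. The rest of the paper records by-products. Section 4 shortens two of KR's comparisons with other estimators, and Section 5 removes the restriction to quadratic forms. We do not revisit KR's asymptotic results.

**Related Literature.** The estimator and the theorem are due to KR. The inequality $T_{kk}+T_{\ell\ell}\ge2$ is also theirs (Lemma B.1). They apply it to the ordinary trace in cluster-randomized experiments and in graphs whose components have at most two items. Our observation is that weighting the trace by degrees makes it work for every graph.

The slack-matrix formulation, the notion of admissibility, and the link to monotone objectives come from Harshaw, Middleton and Sävje (2026). Their Proposition 4 gives admissibility of Neyman's bound under balanced complete randomization; we have not compared our argument with the proof of that special case in their supplement. Park and Wager (2026) study admissibility among weighted sums of the two within-arm sample variances.

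Starting from $\operatorname{Var}(\hat\tau)=E[\hat\tau^2]-\tau^2$ is a classical device in survey sampling. Mukerjee, Dasgupta and Rubin (2018) use it to derive variance bounds indexed by positive semidefinite matrices with constant diagonal. The induction behind Section 5 is similar in spirit to that of Godambe and Joshi (1965), who consider squared-error loss for point estimators.

## 2 Set-up

We use KR's framework. Items $k=1,\dots,K$ have attributes $Y=(Y_1,\dots,Y_K)'\in\mathbb R^K$, which are fixed unless stated otherwise. Item $k$ is observed when the random indicator $W_k$ equals one. The probabilities $\pi_k=P(W_k=1)>0$ and $\pi_{k\ell}=P(W_k=W_\ell=1)$ are known. The Horvitz–Thompson (1952) estimator of $\tau=K^{-1}\sum_kY_k$ and its variance are

$$
\hat\tau=\frac1K\sum_k\frac{W_k}{\pi_k}Y_k,\qquad \operatorname{Var}(\hat\tau)=\frac{Y'VY}{K^2},\qquad V_{k\ell}=\operatorname{Cov}\Big(\frac{W_k}{\pi_k},\frac{W_\ell}{\pi_\ell}\Big)=\frac{\pi_{k\ell}}{\pi_k\pi_\ell}-1 .
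$$

**Example 1** (Randomized experiments). Suppose $N$ units form $G$ clusters of size $m$. We treat $G_1$ clusters chosen uniformly at random and leave $G_0=G-G_1$ untreated, with $G_0,G_1\ge2$. The items are the $K=2N$ pairs $k=(i,q)$ with $q\in\{0,1\}$, and $W_k$ indicates that unit $i$ has treatment status $q$. With $Y_{(i,1)}=2Y_i(1)$ and $Y_{(i,0)}=-2Y_i(0)$, the target $\tau$ is the average treatment effect. Complete randomization is the case $m=1$.

**The graph.** The *joint unobservability graph* on $\{1,\dots,K\}$ has edge set $\mathcal E=\{\{k,\ell\}:\pi_{k\ell}=0\}$. It has no loops, since $\pi_{kk}=\pi_k>0$. Let $d_k$ be the degree of $k$ and $D=\operatorname{diag}(d_1,\dots,d_K)$. The connected components are $\mathcal K_1,\dots,\mathcal K_C$, and $c(k)$ indexes the one containing $k$. We assume $C\ge2$ and write

$$
\tau_c=\sum_{k\in\mathcal K_c}Y_k,\qquad \operatorname{Var}_c(x_c)=\frac1{C-1}\sum_c(x_c-\bar x)^2,\qquad \rho=\frac{C}{C-1}.
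$$

**Quadratic-form estimators.** Each symmetric matrix $M$ that vanishes on edges defines an estimator

$$
\widehat V_M=\frac1{K^2}\sum_{k,\ell:\ \pi_{k\ell}>0}M_{k\ell}\frac{W_kW_\ell}{\pi_{k\ell}}Y_kY_\ell .
$$

Its bias for $\operatorname{Var}(\hat\tau)$ is $Y'TY/K^2$, where $T=M-V$ is the *slack matrix*. An estimator is *conservative* if its bias is nonnegative for every $Y$. Since $V_{k\ell}=-1$ on edges, the conservative quadratic-form estimators correspond exactly to the symmetric matrices $T$ with

$$
T\succeq0,\qquad T_{k\ell}=1\ \text{ for all }\{k,\ell\}\in\mathcal E. \tag{1}
$$

We call such $T$ *feasible*.

One conservative estimator *dominates* another if its bias is never larger and is smaller for some $Y$. An estimator is *admissible* in a class if no conservative member of the class dominates it. We write $\langle X,Z\rangle=\operatorname{tr}(XZ)$ for symmetric matrices and $e_k$ for the $k$th basis vector.

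## 3 The CC estimator and its properties

The CC estimator is $\widehat V_{\mathrm{CC}}=\widehat V_{V+S}$, where

$$
S_{k\ell}=1-\rho\,1\{c(k)\ne c(\ell)\}.
$$

Thus $S$ equals $1$ within components, which includes all edges, and $-1/(C-1)$ across components.

The weights of the estimator are $V_{k\ell}+S_{k\ell}=\pi_{k\ell}/(\pi_k\pi_\ell)-\rho\,1\{c(k)\ne c(\ell)\}$. Since $W_kW_\ell=0$ almost surely on edges, the first term of the weights contributes exactly $\hat\tau^2$. Since no edge joins two components, the second runs over all cross-component pairs. Hence

$$
\widehat V_{\mathrm{CC}}=\hat\tau^2-\frac{\rho}{K^2}\sum_{k,\ell:\ c(k)\ne c(\ell)}\frac{W_kW_\ell}{\pi_{k\ell}}Y_kY_\ell . \tag{2}
$$

### 3.1 Validity under the design and sampling perspectives

A fixed $Y$ is a degenerate random $Y$, so one statement covers KR's Propositions 3.1 and 3.2.

**Proposition 3.1.** *Let $Y$ be independent of $W$ with finite second moments. Suppose the component sums $\tau_c$ are pairwise uncorrelated, with means $\mu_c$. Then, taking moments over $(Y,W)$,*

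$$
E[\widehat V_{\mathrm{CC}}]=\operatorname{Var}(\hat\tau)+\frac{C}{K^2}\operatorname{Var}_c(\mu_c).
$$

*In particular, for every fixed $Y$ the bias is $CK^{-2}\operatorname{Var}_c(\tau_c)\ge0$, so $S$ is feasible.*

### 3.2 Admissibility and Bayesian interpretation

The next result is KR's Proposition 3.3, with an explicit weight matrix.

**Proposition 3.2.** *Suppose every component contains at least two items. Then $\Sigma=D$ is positive definite, the objective $\langle\Sigma,T\rangle$ is strictly increasing in the Loewner order, and $S$ minimizes it over all feasible $T$. Consequently $\widehat V_{\mathrm{CC}}$ is admissible among quadratic-form estimators.*

**Example 1 (revisited).** Here the edges join items with opposite treatment status in the same cluster. The components are the clusters and $D=mI$, so the objective is a multiple of the trace.

**Bayesian interpretation.** Under a prior with $E[YY']=\Sigma$, the expected bias is $\langle\Sigma,T\rangle/K^2$. The CC estimator is therefore optimal, among conservative quadratic-form estimators, for a prior under which the $Y_k$ are independent with mean zero and variance $d_k$.

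KR instead describe priors under which heterogeneity across components is small. These are also easy to obtain. Let $L=\sum_{\{k,\ell\}\in\mathcal E}(e_k-e_\ell)(e_k-e_\ell)'$ be the graph Laplacian. Every feasible $T$ has $\langle L,T\rangle\ge0=\langle L,S\rangle$, so $S$ is also optimal for the positive definite matrix $\Sigma=L+\alpha D$, for every $\alpha>0$. Because $L$ annihilates the indicator of each component, a mean-zero prior with this covariance has

$$
\operatorname{Var}(\tau_c-\tau_{c'})=\alpha(m_c+m_{c'})\quad (c\ne c'),\qquad m_c=\sum_{k\in\mathcal K_c}d_k .
$$

This matches KR's formula, with no requirement that $\alpha$ be small.

## 4 Comparison to other estimators

The equality case of Proposition 3.2 gives KR's description of the estimators that are exact under the sharp null (their Proposition 4.2, part 1).

Let $H$ be the $K\times C$ matrix with $H_{kc}=1\{k\in\mathcal K_c\}$. In a *causal setting*, items are pairs $k=(i,q)$, $W_k$ indicates that unit $i$ receives exposure $q$, and $Y_k=\omega_{i,q}Y_i(q)$ for nonzero weights with $\sum_q\omega_{i,q}=0$. The *sharp null* says that $Y_i(q)$ does not depend on $q$.

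**Proposition 4.1.** *Suppose every component contains at least two items. For feasible $T$, the following are equivalent:*

* *(a) $T$ minimizes $\langle D,T\rangle$ among feasible matrices;*
* *(b) $T=H\Lambda H'$ for a $C\times C$ correlation matrix $\Lambda$;*
* *(c) $T$ has unit diagonal.*

*In a causal setting they are also equivalent to:*

* *(d) $Y'TY=0$ whenever the sharp null holds.*

**Remark 1** (Uniqueness). Proposition 3.2, like KR's proof, shows that $S$ attains the minimum. Whether it can be made the only minimizer depends on $C$. Write $S=H\Lambda_{\mathrm{CC}}H'$ with $\Lambda_{\mathrm{CC}}=\rho(I-\mathbf 1\mathbf 1'/C)$.

For $C\le3$, take $\Sigma=D+ww'$ with $w_k=1/|\mathcal K_{c(k)}|$. Since $H'w=\mathbf 1$ and $w'Sw=0$, the minimizers are the matrices in (b) with $\Lambda\mathbf 1=0$. For $C\le 3$ these equations force $\Lambda=\Lambda_{\mathrm{CC}}$.

For $C\ge4$, no linear objective has $S$ as its only minimizer. Let $x=e_1-e_2$ and $y=e_3-e_4$ in $\mathbb R^C$. The matrix $\Gamma=(xy'+yx')/2$ has zero diagonal, operator norm one, and $\Gamma\mathbf 1=0$. So $S$ is the midpoint of the two distinct feasible matrices $H(\Lambda_{\mathrm{CC}}\pm\Gamma)H'$.

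The fact that all feasible matrices agree on edges also gives a direct proof of KR's Proposition A.2. KR derive it by a symmetry reduction followed by an explicit optimization.

**Proposition 4.2.** *In Example 1 with $G_0=G_1$, the unique feasible minimizer of $\|V+T\|_F$ is $T=HH'$. This is the slack matrix of the Aronow and Samii (2017) estimator applied to cluster totals.*

## 5 Extension to non-quadratic estimators

Now let a variance estimator be any real-valued function of the observed data $(W_k,W_kY_k)_{k\le K}$. As before, estimators are compared by their bias over all $Y\in\mathbb R^K$.

**Proposition 5.1.** *If at most one component is a singleton, then $\widehat V_{\mathrm{CC}}$ is admissible among all variance estimators. If two or more components are singletons, it is dominated by a quadratic-form estimator.*

Causal settings have no singletons, so the CC estimator is admissible among all estimators in such settings. This includes Neyman's estimator, to which it reduces under complete randomization. There is no conflict with the sharper bounds of Aronow, Green and Lee (2014), whose estimators carry asymptotic guarantees.

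## 6 Conclusion

The CC estimator is conservative because the term it subtracts from $\hat\tau^2$ has mean at most $\tau^2$. It is admissible because every edge forces the two corresponding diagonal entries of the slack matrix to sum to at least two, and the CC estimator meets all these bounds exactly. Our comparisons concern bias alone. Admissibility under mean squared error, or when outcomes are known to be bounded, is a separate question that we have not addressed.

## A Proofs

### A.1 Proof of Proposition 3.1

Take expectations in (2). Since $E[\hat\tau]=K^{-1}\sum_c\mu_c$, the first term has mean $\operatorname{Var}(\hat\tau)+K^{-2}(\sum_c\mu_c)^2$. The sum over $k,\ell$ has mean $\sum_{c\ne c'}E[\tau_c\tau_{c'}]=(\sum_c\mu_c)^2-\sum_c\mu_c^2$. Using $\rho-1=\rho/C$,

$$
K^2\big(E[\widehat V_{\mathrm{CC}}]-\operatorname{Var}(\hat\tau)\big)=\rho\sum_c\mu_c^2-\frac\rho C\Big(\sum_c\mu_c\Big)^2=C\operatorname{Var}_c(\mu_c).\qquad\blacksquare
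$$

### A.2 Proof of Proposition 3.2

Every item has a neighbor, so every $d_k\ge1$ and $D\succ0$. For feasible $T$, (1) gives

$$
\langle D,T\rangle=\sum_{\{k,\ell\}\in\mathcal E}(T_{kk}+T_{\ell\ell})=2|\mathcal E|+\sum_{\{k,\ell\}\in\mathcal E}(e_k-e_\ell)'T(e_k-e_\ell)\ \ge\ 2|\mathcal E|. \tag{3}
$$

The matrix $S$ is feasible and has unit diagonal, so it attains this bound.

A nonzero matrix $\Delta\succeq0$ has a nonnegative, nonzero diagonal, so $\langle D,\Delta\rangle>0$. This is strict monotonicity. If a feasible $T$ dominated $S$, taking $\Delta=S-T$ would give $\langle D,T\rangle<2|\mathcal E|$, contradicting (3). $\blacksquare$

This completes the proof of KR's theorem.

### A.3 Proof of Proposition 4.1

Recall that $T\succeq0$ and $x'Tx=0$ together imply $Tx=0$.

Under (a), equality holds in (3), so $Te_k=Te_\ell$ on every edge. The columns of $T$, and by symmetry its rows, are then constant on components. Thus $T=H\Lambda H'$ for a principal submatrix $\Lambda$ of $T$. Hence $\Lambda\succeq0$, and $\Lambda_{cc}=1$ because each component contains an edge. This proves (b). Clearly (b) implies (c), and (c) gives $\langle D,T\rangle=2|\mathcal E|$, which is (a).

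In a causal setting, the items of any one unit are pairwise adjacent. The sharp null thus gives $H'Y=0$, so (b) implies (d). For the converse we follow KR. The vector $r$ with entries $\omega_{i,q}$ on unit $i$ and zeros elsewhere satisfies the sharp null, so (d) gives $Tr=0$. For $k=(i,q)$, the $k$th entry of $Tr$ is $(T_{kk}-1)\omega_{i,q}$. Hence $T_{kk}=1$, which is (c). $\blacksquare$

### A.4 Proof of Proposition 4.2

The matrix $HH'$ is feasible. Let $T$ be feasible and put $\Delta=T-HH'$, which vanishes on edges.

Let $h_c$ be column $c$ of $H$, and let $\sigma_c$ be $h_c$ with the signs of the items $(i,0)$ reversed. The matrix $h_ch_c'-\sigma_c\sigma_c'$ is supported on edges, and $H'\sigma_c=0$. Therefore

$$
h_c'\Delta h_c=\sigma_c'\Delta\sigma_c=\sigma_c'T\sigma_c\ge0 .
$$

Also $VH=0$, because $\sum_{k\in\mathcal K_c}W_k/\pi_k=2m$ is nonrandom when every $\pi_k=1/2$. So $\langle V,\Delta\rangle=\langle V,T\rangle\ge0$, as $V$ and $T$ are both positive semidefinite. Adding these inequalities gives $\langle V+HH',\Delta\rangle\ge0$, and hence

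$$
\|V+T\|_F^2\ge\|V+HH'\|_F^2+\|\Delta\|_F^2 .\qquad\blacksquare
$$

### A.5 Proof of Proposition 5.1

Suppose there is at most one singleton. Let $\widehat V$ be conservative with $\phi(Y):=E[\widehat V_{\mathrm{CC}}-\widehat V]\ge0$ for all $Y$. We show that $\phi\equiv0$.

Let $\mathcal U_0$ be the subspace of vectors whose component sums are all equal. On $\mathcal U_0$ the CC estimator is unbiased and $\widehat V$ is conservative, so $\phi=0$ there.

Fix an edge $\{k,\ell\}$. The expectation defining $\phi$ is a finite sum over the support of $W$, and each of its terms is free of $Y_k$ or free of $Y_\ell$. So for all $Y$ and all real $t$,

$$
\phi(Y+te_k)+\phi(Y-te_\ell)=\phi(Y)+\phi\big(Y+t(e_k-e_\ell)\big).
$$

Suppose $\phi$ vanishes on a subspace $\mathcal U\supseteq\mathcal U_0$. Since $e_k-e_\ell\in\mathcal U_0$, the right side is zero for $Y\in\mathcal U$. Both terms on the left are nonnegative, so $\phi$ vanishes on $\mathcal U+\mathbb Re_k$.

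By induction, $\phi$ vanishes on the span of $\mathcal U_0$ and all $e_k$ with $d_k\ge1$. This span is $\mathbb R^K$. Indeed, with at most one singleton, the component sums of any $Y$ can be made equal by changing one coordinate in each of the other components.

Conversely, suppose $k\ne\ell$ are isolated, and let $x=e_k-e_\ell$. Then $xx'$ vanishes on edges. By Proposition 3.1, with $\bar\tau=C^{-1}\sum_c\tau_c$,

$$
Y'SY=\rho\sum_c(\tau_c-\bar\tau)^2\ge(Y_k-\bar\tau)^2+(Y_\ell-\bar\tau)^2\ge\tfrac12(x'Y)^2 .
$$

Thus $S-\tfrac12xx'$ is feasible, and the corresponding estimator dominates $\widehat V_{\mathrm{CC}}$. $\blacksquare$
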